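# A short proof of the $O(n^3)$ and $O(nm\log(n^2/m))$ bounds for the pseudoflow algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Orlin showed that the highest label pseudoflow algorithm, with delayed normalization, can be implemented to find a maximum preflow in $O(n^3)$ time with simple data structures and in $O(nm\log(n^2/m))$ time with dynamic trees. We give a short proof of both bounds. The first follows from an invariant that does not depend on the order in which a branch is searched. For the second we use this freedom to simplify the implementation: excess is sent past the nodes of a dynamic tree whether or not they have been scanned. No search state then has to be maintained in the trees, and one counting lemma bounds all the movement between them.

**Keywords:** Maximum flow, minimum cut, pseudoflow algorithm, highest label, dynamic trees.

## 1 Introduction

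In the *maximum preflow* problem, the nodes of a capacitated network hold supplies, and as much supply as possible is to be routed to a sink. Solving it gives a minimum cut, and solving it twice gives a maximum flow [7]. For a network with $n$ nodes and $m$ arcs, the push-relabel algorithm of Goldberg and Tarjan [5] takes $O(n^3)$ time, or $O(nm\log(n^2/m))$ time with the dynamic trees of Sleator and Tarjan [8].

Hochbaum's pseudoflow algorithm [6] moves excess along the branches of a forest, often between nodes of equal label. Hochbaum proved an $O(nm\log n)$ bound for it, and Chandran and Hochbaum [2] found its highest label version very fast in experiments. Hochbaum and Orlin [7] then matched both push-relabel bounds. We know of no simpler earlier proof of their result.

Most of the difficulty in [7] comes from running a depth first search on dynamic trees. The search has to jump to the next node that is not fully scanned. This requires ordered lists of children, two flags, and a pointer to an unscanned descendant, all of which must be repaired after links, cuts, inversions and scans.

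We prove the same two bounds with three simplifications.

1. The search is described by a local step, with no stack or recursion. One invariant covers every order of steps, including the depth first order of [7].
2. Since the order is free, a jump may pass over unscanned nodes. Its target is found by a standard minimum query that ignores the history of the search. The flags and pointers, and the appendix of [7] that maintains them, are no longer needed.
3. Dynamic trees are linked only at the end of a phase. A single count on a fixed forest then pays for downward pushes, inversions and upward pushes together.

The algorithm and its two-part phases are from [7], and delayed normalization is from [6]. Valid labels, current arcs, the count of phases and the size limit $n^2/m$ on dynamic trees are from [5]. Our upward pass is essentially that of [7], and Lemma 5.2 extends to a whole phase the count of leaves and large trees used there for that pass. Minimum queries on dynamic trees were used in a network simplex algorithm by Goldberg, Grigoriadis and Tarjan [4]. The only result we use without proof is the time bound for standard dynamic tree operations.

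Section 2 gives the definitions. Section 3 presents the algorithm and counts its steps. Sections 4 and 5 prove the two time bounds.

## 2 Definitions and preliminaries

Let $G=(V,A)$ have $n\ge2$ nodes, $m$ arcs, a sink $t$, finite capacities $u_{vw}\ge0$ and supplies $b(v)\ge0$, with $b(t)=0$. As in [7], we assume that every node has a path to $t$ and that at most one arc joins any two nodes. Thus $n-1\le m<n^2/2$. Arithmetic operations take unit time.

For a vector $x$ with $0\le x\le u$, the *excess* $e(v)$ is $b(v)$ plus the inflow of $v$ minus its outflow. We call $x$ a *preflow* if all excesses are nonnegative, and a *maximum preflow* if it also maximizes $e(t)$.

An arc $(v,w)\in A$ gives an undirected *edge* $\{v,w\}$ with *residual capacities* $r(v,w)=u_{vw}-x_{vw}$ and $r(w,v)=x_{vw}$. The edge is *free* if both are positive. From now on, an arc means an edge taken in either direction.

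Each node has an integer *label* $d(v)$. The labels are *valid* if $d(t)=0$ and $d(v)\le d(w)+1$ whenever $r(v,w)>0$. An arc $(v,w)$ is *admissible* if $r(v,w)>0$ and $d(v)=d(w)+1$. A node $v\ne t$ is *active* if $e(v)>0$ and $d(v)<n$. The optimality test is the usual one [3, 5].

**Lemma 2.1** *A preflow with valid labels and no active node is maximum.*

**Proof:** Let $Y$ be the set of nodes that can reach $t$ along arcs of positive residual capacity. Their labels are less than $n$, so none of them other than $t$ has excess. The arcs of $A$ entering $Y$ are full, and those leaving $Y$ are empty. Hence $e(t)$ equals the supply of $Y$ plus the capacity entering $Y$. In any preflow, this sum bounds the total excess of $Y$, and therefore bounds $e(t)$. ■

## 3 The highest label pseudoflow algorithm

### 3.1 Basic preflows

The algorithm keeps the free edges in a rooted spanning forest $T$, whose components are called *branches*. The parent of $v$ is $p(v)$, and a node counts as its own descendant. The preflow is *basic* if only roots have excess.

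The labels are *monotone* if $d(p(v))\le d(v)$ for every nonroot $v$. An edge of $T$ is *neutral* if its ends have equal labels. A *neutral child* of $v$ is a child joined to $v$ by a neutral edge.

The operation Push$(v,w)$ sends $\min\{e(v),r(v,w)\}$ units from $v$ to $w$. It is *saturating* if it leaves $r(v,w)=0$. A saturating push on an edge of $T$ deletes that edge and makes its lower end a root. We call this a *split*.

### 3.2 The algorithm

The following procedure is applied to an active node $v$. When both a merger and a descent are possible, either may be chosen.

```
procedure Step(v)
begin
   do one of the following:
   {merger}  choose an admissible arc (v,w); Push(v,w);
             if the push is nonsaturating then
                invert the path from the root to v, making v the root;
                p(v) := w;
   {descent} choose a neutral child w of v; Push(v,w);
   {relabel, allowed only if there is no merger and no descent}
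             d(v) := d(v)+1;
             if v is not a root then Push(v,p(v));
end
```

```
Algorithm Highest Label Pseudoflow
begin
   x := 0; make every node a root;
   d(t) := 0; d(v) := 1 for all other v;
   while there is an active node do {one phase}
      h := the highest label of an active node;
      {PushDown}  while some active node v has label h do Step(v);
      {FinalPush} for each nonroot v, children before parents,
                     do Push(v,p(v));
end
```

Giving mergers priority over descents yields the highest label DFS algorithm of [7], apart from degenerate cases. Here a descent always starts from a node with excess, and a push that both empties a node and fills an arc is always treated as saturating.

### 3.3 Correctness and the number of steps

During PushDown, call a branch *live* if it contains an active node of label $h$. Let $Z$ be the set of heads $w$ of the merger arcs of the current phase. These nodes have label $h-1$.

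**Lemma 3.1** *The algorithm maintains the following properties.*

*(i) The labels are valid and monotone, and $T$ is a forest consisting of exactly the free edges.*

*(ii) During PushDown, a live branch has a root of label $h$ and exactly one node $v$ with excess. Among its edges with both ends labeled $h$, those that have carried a descent in this phase are exactly those on the path from the root to $v$.*

*(iii) After PushDown, every nonroot with excess is in $Z$. After FinalPush, the preflow is basic.*

**Proof:** Initially (i) holds and the preflow is basic. A phase that starts from a basic preflow satisfies (ii) with empty paths. Consider a call Step$(v)$. By (ii) and monotonicity, the path from the root to $v$ is neutral.

*Merger.* The branch of $w$ has a root of label less than $h$. It is therefore not live, and it differs from the branch of $v$. A saturating push leaves $\{v,w\}$ nonfree and $T$ unchanged. A nonsaturating push makes the edge free and empties the branch of $v$, so the combined branch is not live. The labels stay monotone because the inverted path is neutral and $d(w)<d(v)$.

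*Descent.* A nonsaturating push moves all the excess to $w$ and extends the path by one edge. A saturating push separates $v$ from $w$. The branch of $v$ keeps its path, and the new branch rooted at $w$ has an empty path.

*Relabel.* The labels stay valid because $v$ had no admissible arc, and monotone because it had no neutral child. If $v$ has a parent, the last edge of the path ceases to have both ends labeled $h$. The push either empties $v$ or splits it off, so that parent becomes the only node with excess in its branch. If $v$ is or becomes a root, its branch has no node of label $h$ and is not live.

Every push, including those of FinalPush, goes to a node of equal or lower label. Hence pushes preserve validity. This proves (i) and (ii).

For (iii), a root with excess stays a root during PushDown, since only emptied branches are inverted. Excess is delivered only to $Z$ and to nodes of label $h$. At the end no node of label $h$ has excess, and each relabeled node is empty or a root. Finally, FinalPush treats each nonroot after its children, and either empties it or makes it a root. ■

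We call mergers (saturating or not), splits and relabels *events*.

**Lemma 3.2** *(i) There are $O(nm)$ events.*

*(ii) There are at most $2n^2$ phases.*

*(iii) A phase has fewer than $n$ descents, all on distinct edges. It inverts an edge at most once, and only after a descent on that edge.*

**Proof:** (i) Labels never exceed $n$, so there are at most $(n-1)^2$ relabels. Before a merger on $(v,w)$ the edge is not free, so $r(w,v)=0$. Afterwards $r(w,v)>0$. Two mergers on $(v,w)$ are therefore separated by a push from $w$ to $v$, at which time $d(w)\ge d(v)$. Thus $d(v)$ is larger at the second merger than at the first, and there are at most $2nm$ mergers in all. Each split deletes an edge that a merger inserted.

(ii) After PushDown, any active node of label at least $h$ was relabeled to $h+1$ in this phase. By Lemma 3.1(iii), FinalPush moves excess only among labels below $h$. So $h$ rises by at most one after a phase with a relabel, and falls after a phase without one. Since $h$ starts at 1 and stays positive, there are at most $2(n-1)^2+1$ phases.

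(iii) The edge from $v$ to a child is not on the path from the root to $v$. By Lemma 3.1(ii), no edge carries two descents, and every inverted edge has carried one. A nonsaturating merger places the inverted path and the new edge in a branch whose root has label less than $h$. For the rest of PushDown, such a branch is not live and can only grow. Hence no edge is inverted twice, and descents use only the edges that were in $T$ when the phase began. ■

Thus the algorithm terminates, and by Lemma 2.1 it returns a maximum preflow.

## 4 An $O(n^3)$ implementation

We store $T$ by parent pointers and keep three kinds of lists.

*Admissible arcs.* Each node $v$ scans its arcs with a pointer that is reset when $v$ is relabeled. If $(v,w)$ is inadmissible, then either $d(w)\ge d(v)$, or $r(v,w)$ is zero and remains zero until a push occurs with $d(w)\ge d(v)$. The arc therefore stays inadmissible until $v$ is relabeled, and the pointer may pass it. All scans take $O(nm)$ time.

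*Neutral children.* Each node keeps a doubly linked list of its incident neutral edges. At most one leads to its parent, so inspecting two entries finds a neutral child if one exists. Inversions do not affect these lists. Updating them takes $O(1)$ time per split and $O(\deg v)$ time per relabel of $v$, for a total of $O(nm)$.

*Active nodes.* These are kept in one doubly linked list per label. The next value of $h$ is found by searching downward from $h+1$, in $O(n^2)$ time over all phases.

**Theorem 4.1** *With these data structures, the highest label pseudoflow algorithm finds a maximum preflow in $O(n^3)$ time, whether mergers or descents are given priority.*

**Proof:** The lists and the events, excluding inversions, take $O(nm)$ time. By Lemma 3.2, each of the $O(n^2)$ phases spends $O(n)$ time on descents and inversions. FinalPush also takes $O(n)$ time per phase. ■

## 5 An $O(nm\log(n^2/m))$ implementation

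We use the following standard data structure.

**Theorem 5.1 (dynamic trees [8, 4, 9])** *Let $q\ge2$. Consider node-disjoint rooted trees, initially singletons, that never have more than $q$ nodes each. Every edge has two residual capacities, and every node has a key. Each of the following operations can be performed in $O(\log q)$ amortized time.*

*(a) Link two trees by an edge, cut an edge, or re-root a tree at a given node.*

*(b) Return the parent of a node, or the root or size of its tree.*

*(c) On the path directed from one given node to another in the same tree, find an arc of least residual capacity together with that capacity, or send a given amount of flow.*

*(d) Change a key, or find a descendant of least key of a given node.*

The path operations are those of [8], with one value for each direction of an edge. For sizes and for (d), it suffices to keep an Euler tour of each tree in a balanced search tree [9]: cut the node from its parent, read the least key, and link it again. See [1] for a uniform treatment of such operations.

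Set $q=\lceil n^2/m\rceil$. Each edge of $T$ is either *internal* or *external*, and it is external when a merger creates it. The components formed by the internal edges are called *D-trees*. They have at most $q$ nodes each and are stored as in Theorem 5.1. We write top$(v)$ for the root of the D-tree containing $v$. Excesses, labels, all other edges and the lists of Section 4 are stored explicitly.

Below, an *operation* is a dynamic tree operation or a constant amount of other work. A single Push takes $O(1)$ operations.

Let $c(v)$ be the number of neutral children of $v$ in its own D-tree. The key of $v$ is the pair $(d(v),c(v))$, ordered lexicographically. Keys are easy to maintain:

- A link or cut changes $c$ only at the upper end of the edge, by at most one.
- Re-rooting along a neutral path subtracts one from $c$ at the old top and adds one at the new top.
- Relabeling $v$ changes only the keys of $v$ and its parent. They are updated in $O(\deg v)$ operations, which is $O(nm)$ over all relabels.

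Let tip$(v)$ be a descendant of $v$ of least key within the D-tree of $v$. No descendant has label below $d(v)$, and a deepest one of label $d(v)$ has $c=0$. Consequently:

> $(*)$ The path from $v$ to tip$(v)$ is neutral, and every edge from tip$(v)$ to a neutral child is external.

The next procedure moves excess from $v$ to a node $z$ of the same D-tree.

```
procedure Send(v,z)
begin
   if v = z then return;
   (i,j) := an arc of least residual capacity on the path from v to z;
   if e(v) < r(i,j) then send e(v) units along the whole path;
   else Send(v,i); Push(i,j); Send(j,z);
end
```

**Lemma 5.1** *A call Send$(v,z)$ that causes $s$ splits takes $O(1+s)$ operations. Except at $z$ and at the tails of the arcs it saturates, it leaves $v$ empty and increases no excess. If $v$ is the only node with excess on the path, the call has the same effect as pushing on the arcs of the path in order.*

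**Proof:** By induction on the length of the path, the final excess of $z$ is at least the minimum of the initial $e(v)$ and the initial residual capacities on the path. In the else case, therefore, $e(i)\ge r(i,j)$ after Send$(v,i)$, and Push$(i,j)$ is a split. Every call that recurses thus makes a split of its own, so there are at most $2s+1$ calls. The other two assertions are immediate when $v=z$ or $e(v)<r(i,j)$, and follow by induction otherwise. ■

A phase now consists of DT-PushDown, DT-FinalPush and Combine, in that order.

### 5.1 Implementing PushDown

```
procedure DT-PushDown
begin
   while some active node v has label h do
      z := tip(v); Send(v,z); Step(z);
end
```

By $(*)$ and Lemmas 3.1(ii) and 5.1, the call to Send performs a sequence of descents. All edges of $T$ are free, so a positive amount reaches $z$, and Step$(z)$ is applicable. Hence DT-PushDown is an execution of PushDown. By $(*)$, the step at $z$ is a merger, a relabel, or a descent on an external edge.

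To invert the path from the root to $z$, we climb from $z$ one D-tree at a time. We re-root each D-tree at its lowest node on the path, and reverse the external edges between the D-trees. This takes $O(1)$ operations, plus $O(1)$ per external edge. By Lemma 3.2(iii), each such edge can be charged to the descent that it carried in this phase.

Apart from arc scans and the updates after relabels, DT-PushDown therefore takes $O(1)$ operations per event and per descent on an external edge.

### 5.2 Implementing FinalPush

Let $L$ list the external edges on the paths from $Z$ to the roots, with each edge preceding those above it. To build $L$, climb from each node of $Z$ one D-tree at a time, stopping at a root or at an edge already listed. Put the new edges, in the order met, at the front of $L$.

```
procedure DT-FinalPush
begin
   build L;
   for each w in Z do Send(w,top(w));
   for each edge {v,w} of L in order, where w = p(v), do
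      Push(v,w); Send(w,top(w));
end
```

This takes $O(1)$ operations per node of $Z$, per edge of $L$ and per split.

By Lemmas 3.1(iii) and 5.1, after each loop iteration every nonroot with excess is an unprocessed node of $Z$ or the lower end of an unprocessed edge of $L$. So each node $v$ that began as a nonroot ends up empty or with its parent arc saturated. Flow moves only upward. The total sent from $v$ to its parent is therefore

$$\min\{\,r(v,p(v)),\ e(v)+\text{the total received from the children of } v\,\},$$

where $r$, $e$ and $p$ have their values at the start of the procedure. FinalPush satisfies the same recurrence, which determines the flow from the leaves upward. The two procedures thus give the same preflow and the same forest.

### 5.3 Combining D-trees, and the complexity

Call an edge *used* in a phase if it carries a descent, or if it lies on a path from $Z$ to a root when FinalPush begins. The two procedures above handle every used external edge individually, so they can record these edges.

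```
procedure Combine
begin
   for each used external edge that has not been split do
      if its two D-trees have at most q nodes in total then
         link them, making the edge internal;
end
```

**Lemma 5.2** *In a phase with $k$ events, in which Combine makes $\ell$ links, at most $7k+\ell+4n/q$ external edges are used.*

**Proof:** Let $W$ be the forest of used edges, internal or external, that are not split during the phase. We first show that $W$ has at most $6k$ nodes of degree one.

After a nonsaturating descent to $w$, the next step in that branch is made at $w$. That step is another nonsaturating descent or contains an event. The nonsaturating descents therefore form at most $k$ paths, each followed by its own event. There are also at most $k$ paths from $Z$ to the roots. The forest $W$ is the union of these at most $2k$ paths, with at most $k$ split edges removed. A node of degree one in $W$ must be an end of one of the paths or of a split edge, which gives the bound $6k$.

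Now consider the D-trees after Combine. Call a D-tree *large* if it has more than $q/2$ nodes. There are at most $2n/q$ large D-trees. Let $H$ be the set of edges of $W$ that remain external. Each edge of $H$ touches a large D-tree, because Combine rejected it and D-trees only grow during Combine.

Assign each edge $f\in H$ to the D-tree $B$ immediately below it. Distinct edges are assigned to distinct D-trees. There are three cases.

1. $B$ is large. This occurs at most $2n/q$ times.
2. $B$ is not large, and an edge of $H$ joins $B$ to a D-tree below it. That D-tree is large and determines $B$. This too occurs at most $2n/q$ times.
3. No edge of $H$ joins $B$ to a D-tree below it. Starting with $f$, follow edges of $W$ downward as far as possible. The walk ends in $B$ at a node of degree one in $W$. This occurs at most $6k$ times.

Hence $|H|\le6k+4n/q$. Every other used external edge was split or linked, and there are at most $k+\ell$ of those. ■

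**Theorem 5.2** *With the implementation of this section, the highest label pseudoflow algorithm finds a maximum preflow in $O(nm\log(n^2/m))$ time.*

**Proof:** By Sections 5.1 and 5.2, the implementation carries out the algorithm of Section 3, and Combine changes only the representation of $T$. So the result is a maximum preflow, and Lemma 3.2 applies.

Arc scans, updates after relabels, the selection of $h$ and the output of the final flow take $O(nm)$ operations. The remaining work is $O(1)$ operations per phase, per event, and per external edge used in a phase.

There are $O(nm)$ events and at most $2n^2$ phases. An edge linked by Combine stays internal until it is split, so Combine makes at most as many links as there are mergers. Summing Lemma 5.2 over the phases bounds the number of operations by

$$O(nm+n^3/q)=O(nm).$$

Each takes $O(\log q)=O(\log(n^2/m))$ amortized time. ■

## 6 Conclusions

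The bounds of Hochbaum and Orlin do not depend on scanning a node before its descendants. They follow from two facts about a phase: no edge carries two descents, and the used edges are covered by a number of paths proportional to the number of events. The first fact gives the $O(n^3)$ bound. Together with the second, it gives the $O(nm\log(n^2/m))$ bound using standard dynamic trees of bounded size.
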